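\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}[result]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the learning dynamics\\
of convolutional and locally connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight sharing lets a network learn from all positions of an input at once. Mori and Weber
recently quantified this advantage in a teacher--student model with $P$ positions and $D$
features per position. They derived differential equations for online stochastic gradient descent
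as $D\to\infty$, and deduced that, for independent positions, sharing accelerates learning by
exactly a factor $P$. We give short and complete proofs of both statements. The two architectures
obey a single equation for the Gram matrix of their weights. Convergence to this equation follows
from a one-step inequality for the squared distance to its solution, with no auxiliary process,
stopping time, or a priori bound on the iterates. The factor $P$ appears when the weights are
grouped by the input position that they read: each group of the locally connected network receives
one drift term, and the shared kernel receives the sum of $P$ equal terms. The proof covers all
kernel sizes and spatial covariances, and gives an error of order $D^{-1/2}$.
\end{abstract}

% =============================================================================
\section{Introduction}\label{sec:intro}
% =============================================================================

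A convolutional neural network (CNN) applies one kernel at every position of its input. A locally
connected network (LCN) has the same connections, but learns a separate kernel for each position.
Comparing the two isolates what is gained by building translation symmetry into an architecture.

\citet{MoriWeber2026} made this comparison for online stochastic gradient descent (SGD) with
Gaussian inputs and a convolutional teacher. Their main theorem (their Result~3.1) says that the
overlaps between weight vectors converge in probability to the solution of ordinary differential
equations (ODEs). Its principal consequence (their Result~3.2) is that, for independent positions,
the LCN retraces the trajectory of the CNN at $1/P$ times the speed. Their derivation computes the
mean increment of each overlap, once for each architecture, and passes to the limit without
estimating the accumulated fluctuations. The speedup is then obtained by checking that a subset of
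the LCN equations closes, and by matching the two systems term by term.

In this work, we prove both results without expanding the equations in components.

\paragraph{Contributions.} Our contribution is the proof, which rests on three simplifications.
\begin{itemize}
\item Both students perform a matrix update $W\mapsto W+AX^\top/D$. Multiplying it by its
transpose gives all the ODEs at once. Completing a square shows that their solution remains a
valid covariance matrix.
\item The drift satisfies a Lipschitz bound whose constant depends on only \emph{one} of the two
points compared. We take that point on the ODE trajectory. The size of the SGD iterates then needs
no separate control, and a single recursion proves convergence (Result~\ref{res:ODEs}).
\item Once the LCN weights are grouped by input position, the two students have the same loss as a
function of $P$ Gaussian vectors, which are independent when the positions are. The closure of the
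LCN equations and the factor $P$ both follow without evaluating any Gaussian integral
(Result~\ref{res:rescaling}).
\end{itemize}

\paragraph{Outline.} After a review of earlier work in Section~\ref{sec:related},
Section~\ref{sec:setup} puts the model in matrix form. Section~\ref{sec:dynamics} states and
explains the two results, and Section~\ref{sec:conclusions} discusses their scope. The proofs are
in Appendices~\ref{app:ode} and~\ref{app:rescaling}. Appendix~\ref{app:components} checks that our
equation is, entry by entry, that of Mori and Weber.

\subsection{Related works}\label{sec:related}

\paragraph{High-dimensional limits of SGD.}
ODEs for the overlaps of two-layer networks go back to \citet{SaadSolla1995} and
\citet{BiehlSchwarze1995}. The convergence proofs closest to ours treat fully connected networks.
\citet{Goldt2019} combine moment estimates for the increments with a coupling argument of
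\citet{WangHuLu2019}. \citet{Veiga2022} complete and extend that proof, adding a bound on the
norms of the iterates and taking Lipschitz continuity of the drift as a hypothesis. The version in
\citet{Arnaboldi2023} assumes bounded iterates. We borrow from these last two works the use of a
single overlap matrix, and the rate $D^{-1/2}$ is the one found in this literature. Much more
general limit theorems are due to \citet{BenArous2022}, who use tightness, a martingale problem
and localization, and to \citet{CollinsWoodfin2023}, who use resolvents and stopping times. We
invoke none of these theorems.

\paragraph{Differential equations for Markov chains.}
The usual route to a fluid limit passes through a martingale decomposition, localization and
Gr\"onwall's lemma \citep{DarlingNorris2008}. The alternative used here, a recursion for the mean
squared error, is as old as stochastic approximation \citep{RobbinsMonro1951}. See
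\citet{Armbruster2016} for an elementary treatment of mean-field limits in a similar spirit. Our
Lipschitz bound is proved with the Taylor step of Lindeberg's replacement method.

\paragraph{Tied versus untied weights.}
Gains in sample complexity from weight sharing were established in related models by
\citet{Lahoti2024}, \citet{Arnaboldi2025} and \citet{Waber2026}. The exact identity between
trajectories is due to \citet{MoriWeber2026}. So are the selection of the relevant LCN overlaps,
which they call aligned, and the idea of seeking a position-symmetric solution. What we add is
that these overlaps form $P$ Gram matrices, one per input position, which makes their closure
check and their term-by-term comparison unnecessary.

% =============================================================================
\section{Setup and notation}\label{sec:setup}
% =============================================================================

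The model is that of \citet{MoriWeber2026}. Positions $p,q,r,s$ are integers modulo $P$. We write
$|\cdot|$ for the Euclidean or Frobenius norm, and $M\succeq0$ when $M$ is symmetric positive
semidefinite. The letter $C$ denotes constants that may change from line to line but depend neither
on the feature dimension $D$ nor on the step $t$.

\subsection{Data structure}

An input is a matrix $X\in\R^{D\times P}$ with columns $x_0,\dots,x_{P-1}$. Its rows are
independent $\N(0,S)$ vectors, where $S\succeq0$ is arbitrary. The teacher has a fixed kernel
$w_0,\dots,w_{k_t-1}\in\R^D$ of orthogonal vectors with $|w_j|^2=TD$, and produces the label
\begin{equation}
y=\sum_p g(\lambda_p)+\sigma\xi,\qquad
\lambda_p=\frac1{\sqrt{k_tD}}\sum_{j=0}^{k_t-1}w_j\cdot x_{p+j},
\end{equation}
with $\xi\sim\N(0,1)$ independent of $X$. The activation is $g(u)=\erf(u/\sqrt2)$. Outside
Appendix~\ref{app:components}, we use only that $g,g',g'',g'''$ are bounded and continuous.

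\subsection{Student architectures}

The LCN has weights $\hat w^{(p)}_l\in\R^D$ and output
\begin{equation}
\hat y=\sum_p g(\hat\lambda_p),\qquad
\hat\lambda_p=\frac1{\sqrt{k_sD}}\sum_{l=0}^{k_s-1}\hat w^{(p)}_l\cdot x_{p+l}.
\end{equation}
The CNN is defined in the same way, with one vector $\hat w_l$ in place of all the
$\hat w^{(p)}_l$.

For either student, let $W\in\R^{n\times D}$ have as rows the student vectors divided by
$\sqrt{k_sD}$, followed by the teacher vectors divided by $\sqrt{k_tD}$. Thus $n=k_s+k_t$ for the
CNN and $n=Pk_s+k_t$ for the LCN. The \emph{order parameters} $Q,R$ and the \emph{fields}
$\nu,\mu$ are the student and teacher blocks of
\begin{equation}\label{eq:gram}
\Omega=WW^\top=\begin{pmatrix}Q&R\\R^\top&(T/k_t)I\end{pmatrix},\qquad
Z=WX=\begin{pmatrix}\nu\\ \mu\end{pmatrix}.
\end{equation}
For the LCN, the entries of $Q$ and $R$ are written $Q^{(p,q)}_{ll'}$ and $R^{(p)}_{lj}$.

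Given $M\succeq0$, let $\E_M$ be the expectation over $\xi$ and an independent centered Gaussian
matrix $Z$ with
\begin{equation}\label{eq:law}
\E_M[Z_{ir}Z_{i's}]=M_{ii'}S_{rs}.
\end{equation}
For fixed weights, the fields have this law with $M=\Omega$. Each preactivation is a sum of
entries of $Z$, so the residual $\delta=y-\hat y$ is a function of $(Z,\xi)$ that does not involve
$D$. In particular, the generalization error is
$\varepsilon_g(\Omega)=\E_\Omega[(\delta-\sigma\xi)^2]$.

\subsection{Learning algorithm}

Online SGD draws a new independent sample at each step, and moves the student vectors by $-\eta$
times the gradient of $\delta^2/2$. By the chain rule, this reads
\begin{equation}\label{eq:sgd}
W^{t+1}=W^t+\frac1D\,AX^\top,\qquad
A=A(Z,\xi)=\frac\eta{k_s}\begin{pmatrix}\Gamma\\0\end{pmatrix},\qquad Z=W^tX,
\end{equation}
where $\Gamma=-\nabla_\nu(\delta^2/2)$ has entries
\begin{equation}\label{eq:Gamma}
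\Gamma^{\rm CNN}_{l,r}=\delta\,g'(\hat\lambda_{r-l}),\qquad
\Gamma^{\rm LCN}_{(p,l),r}=\delta\,g'(\hat\lambda_p)\,\mathbf 1\{r=p+l\}.
\end{equation}
In both cases,
\begin{equation}\label{eq:Abound}
|A|+|\nabla_ZA|+|\nabla_Z^2A|\le C(1+|\xi|).
\end{equation}
This bound is all that the convergence proof uses about the architecture.

The initial weights are independent of the samples. In the \emph{Gaussian initialization}, the
components of the student vectors are independent $\N(0,1)$ variables. Then $Q$ has mean $I/k_s$,
$R$ has mean zero, and each of their entries has variance at most $C/D$.

% =============================================================================
\section{Learning dynamics}\label{sec:dynamics}
% =============================================================================

Let $\Omega^t=W^t(W^t)^\top$. Multiplying Eq.~\eqref{eq:sgd} by its transpose gives the exact
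identity
\begin{equation}\label{eq:increment}
D\,(\Omega^{t+1}-\Omega^t)
=\underbrace{AZ^\top+ZA^\top+ASA^\top}_{\varphi(Z,\xi)}
+\underbrace{A\big(X^\top X/D-S\big)A^\top}_{\Xi}.
\end{equation}
The term $\Xi$ is small by the law of large numbers, so we define the drift
$b(M)=\E_M[\varphi]$ for $M\succeq0$.

\begin{result}[ODE limit for both students]\label{res:ODEs}
Consider either student, with $P,k_s,k_t,S,\eta,T,\sigma$ fixed. For every $\Omega(0)\succeq0$,
the equation
\begin{equation}\label{eq:ODE}
\frac{d\Omega}{d\alpha}=b(\Omega)=\E_\Omega\big[AZ^\top+ZA^\top+ASA^\top\big]
\end{equation}
has a unique solution $\Omega(\alpha)\succeq0$, defined for all $\alpha\ge0$. For every horizon
$\alpha_F$ there is a constant $C$ such that, for all $D$,
\begin{equation}\label{eq:rate}
\max_{0\le t\le\alpha_FD}\E\Big[\,|\Omega^t-\Omega(t/D)|^2\;\Big|\;W^0\Big]
\le C\Big(|\Omega^0-\Omega(0)|^2+\frac1D\Big).
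\end{equation}
Hence, if $\Omega^0\to\Omega(0)$ in probability as $D\to\infty$ and $t/D\to\alpha$, then
$\Omega^t\to\Omega(\alpha)$ in probability. For the Gaussian initialization, this holds with
$Q(0)=I/k_s$ and $R(0)=0$, and $\E|\Omega^t-\Omega(t/D)|^2\le C/D$ for $t\le\alpha_FD$.
\end{result}

The teacher block of $b$ vanishes, and the other blocks of Eq.~\eqref{eq:ODE} are
\begin{equation}\label{eq:blocks}
\frac{dR}{d\alpha}=\frac\eta{k_s}\underbrace{\E_\Omega[\Gamma\mu^\top]}_{F_R},\qquad
\frac{dQ}{d\alpha}=\frac\eta{k_s}\underbrace{\E_\Omega[\Gamma\nu^\top+\nu\Gamma^\top]}_{F_Q}
+\frac{\eta^2}{k_s^2}\underbrace{\E_\Omega[\Gamma S\Gamma^\top]}_{G_Q}.
\end{equation}
The two choices of $\Gamma$ in Eq.~\eqref{eq:Gamma} give the CNN and LCN equations of Mori and
Weber (Appendix~\ref{app:components}). The proof of Result~\ref{res:ODEs}, in
Appendix~\ref{app:ode}, shows that one SGD step multiplies the expectation of
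$|\Omega^t-\Omega(t/D)|^2+1/D$ by at most $1+C/D$.

\subsection{Benefits of weight sharing}

We now compare the two students for independent positions. Their initial conditions are positive
semidefinite matrices of the block form~\eqref{eq:gram}, as is the case for the order parameters
of any weights.

\begin{result}[Speedup by a factor $P$]\label{res:rescaling}
Let $S=I$, and let $\Omega^{\rm CNN}(\alpha)$ and $\Omega^{\rm LCN}(\alpha)$ solve
Eq.~\eqref{eq:ODE} for the two students. If the identities
\begin{equation}\label{eq:match}
R^{(p)}_{lj}(P\alpha)=R_{lj}(\alpha),\qquad
Q^{(p,\,p+l-l')}_{ll'}(P\alpha)=Q_{ll'}(\alpha)\qquad\text{for all }p,l,l',j
\end{equation}
hold at $\alpha=0$, then they hold for all $\alpha\ge0$, and
\begin{equation}\label{eq:match-error}
\varepsilon^{\rm LCN}_g\big(\Omega^{\rm LCN}(P\alpha)\big)
=\varepsilon^{\rm CNN}_g\big(\Omega^{\rm CNN}(\alpha)\big).
\end{equation}
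Moreover, for SGD from the Gaussian initialization and $t\le\alpha_FD$, the generalization errors
of the LCN after $Pt$ steps and of the CNN after $t$ steps have mean squared difference at most
$C/D$.
\end{result}

The reason is that, in both students, the column $x_r$ is read by exactly $k_s$ student vectors.
In the LCN these vectors are different for each $r$, and only $x_r$ enters their update direction.
In the CNN they are the same for all $r$, and they receive the sum of the $P$ updates. For $S=I$,
the cross terms between these updates drop out of $ASA^\top$. The drift is therefore additive over
positions, including its term of order $\eta^2$. Appendix~\ref{app:rescaling} gives the proof.

% =============================================================================
\section{Conclusions}\label{sec:conclusions}
% =============================================================================

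We have proved the ODE limit of \citet{MoriWeber2026} for both students, together with the exact
speedup from weight sharing. Beyond elementary probability, the proofs need only Taylor's formula
and the existence and uniqueness theorem for ODEs. They impose no relation between $k_s$, $k_t$
and $P$, and they allow $S$ and $\Omega$ to be singular.

Like the original theorem, our results concern a number of steps proportional to $D$. They do not
establish the $D\log D$ specialization time that Mori and Weber observed numerically, and we have
not revisited their expansions at early times or small learning rate. The smoothness required in
Eq.~\eqref{eq:Abound} excludes the ReLU activation, which they study by simulation.

\begin{thebibliography}{99}

\bibitem[Armbruster(2016)]{Armbruster2016}
B.~Armbruster. A simple and general proof for the convergence of Markov processes to their
mean-field limits. arXiv:1602.05224, 2016.

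\bibitem[Arnaboldi et~al.(2023)]{Arnaboldi2023}
L.~Arnaboldi, L.~Stephan, F.~Krzakala, and B.~Loureiro. From high-dimensional \& mean-field
dynamics to dimensionless ODEs: A unifying approach to SGD in two-layers networks.
arXiv:2302.05882, 2023.

\bibitem[Arnaboldi et~al.(2025)]{Arnaboldi2025}
L.~Arnaboldi, B.~Loureiro, L.~Stephan, F.~Krzakala, and L.~Zdeborov\'a. Asymptotics of SGD in
sequence-single index models and single-layer attention networks. arXiv:2506.02651, 2025.

\bibitem[Ben~Arous et~al.(2022)]{BenArous2022}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath. High-dimensional limit theorems for SGD: Effective
dynamics and critical scaling. arXiv:2206.04030, 2022.

\bibitem[Biehl and Schwarze(1995)]{BiehlSchwarze1995}
M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A}, 28:643, 1995.

\bibitem[Collins-Woodfin et~al.(2023)]{CollinsWoodfin2023}
E.~Collins-Woodfin, C.~Paquette, E.~Paquette, and I.~Seroussi. Hitting the high-dimensional notes:
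An ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.

\bibitem[Darling and Norris(2008)]{DarlingNorris2008}
R.~W.~R. Darling and J.~R. Norris. Differential equation approximations for Markov chains.
\emph{Probab. Surveys}, 5:37--79, 2008.

\bibitem[Goldt et~al.(2019)]{Goldt2019}
S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala, and L.~Zdeborov\'a. Dynamics of stochastic
gradient descent for two-layer neural networks in the teacher-student setup. In \emph{NeurIPS},
2019. arXiv:1906.08632.

\bibitem[Lahoti et~al.(2024)]{Lahoti2024}
A.~Lahoti, S.~Karp, E.~Winston, A.~Singh, and Y.~Li. Role of locality and weight sharing in
image-based tasks: A sample complexity separation between CNNs, LCNs, and FCNs. In \emph{ICLR},
2024.

\bibitem[Mori and Weber(2026)]{MoriWeber2026}
F.~Mori and M.~Weber. The role of locality and weight sharing in convolutional neural networks.
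arXiv:2610.30118, 2026.

\bibitem[Robbins and Monro(1951)]{RobbinsMonro1951}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.},
22:400--407, 1951.

\bibitem[Saad and Solla(1995)]{SaadSolla1995}
D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E},
52:4225, 1995.

\bibitem[Veiga et~al.(2022)]{Veiga2022}
R.~Veiga, L.~Stephan, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a. Phase diagram of stochastic
gradient descent in high-dimensional two-layer neural networks. arXiv:2202.00293, 2022.

\bibitem[Waber et~al.(2026)]{Waber2026}
J.~Waber, V.~Piccolo, Y.~Dandi, and F.~Krzakala. Symmetry-aware feature learning: A polynomial
separation for multi-index models. arXiv:2610.08420, 2026.

\bibitem[Wang et~al.(2019)]{WangHuLu2019}
C.~Wang, H.~Hu, and Y.~M. Lu. A solvable high-dimensional model of GAN. In \emph{NeurIPS}, 2019.

\end{thebibliography}

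\appendix

% =============================================================================
\section{ODE limit: both students}\label{app:ode}
% =============================================================================

In this appendix we prove Result~\ref{res:ODEs}.

\subsection{Regularity of the drift}

The following lemma holds for Gaussian matrices~\eqref{eq:law} of any fixed size. By
Eq.~\eqref{eq:Abound}, it applies to $\psi=\varphi$, that is, to $f=b$.

\begin{lemma}\label{lem:lip}
Let $\psi(Z,\xi)$ be twice continuously differentiable in $Z$, with
\[
|\psi|+|\nabla_Z\psi|+|\nabla^2_Z\psi|\le C(1+\xi^2)(1+|Z|).
\]
Then $f(M)=\E_M[\psi]$ satisfies, for all $M,N\succeq0$,
\begin{equation}\label{eq:lip}
|f(M)|\le C(1+|M|),\qquad |f(N)-f(M)|\le C(1+|M|)\,|N-M|.
\end{equation}
\end{lemma}

\begin{proof}
We have $\E_M|Z|^m\le C|M|^{m/2}$ for $m=1,2,3$, which gives the first bound. Put $\rho=|N-M|$.
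If $\rho\ge1$, the second bound follows from the first, since
$|f(N)|+|f(M)|\le C(2+2|M|+\rho)$.

If $\rho<1$, we compare both $M$ and $N$ with $M+\rho I$. Let $L$ be either of them. The matrix
$L'=M+\rho I-L$ is positive semidefinite, and $|L'|\le C\rho$. Take $Z,Z',\xi$ independent, where
$Z$ and $Z'$ have the laws~\eqref{eq:law} associated with $L$ and $L'$. Covariances add, so
\[
f(M+\rho I)-f(L)=\E\big[\psi(Z+Z',\xi)-\psi(Z,\xi)\big].
\]
Apply Taylor's formula in $Z'$. The linear term has mean zero, and the remainder contributes at
most
\[
C\,\E\big[(1+\xi^2)(1+|Z|+|Z'|)\,|Z'|^2\big]\le C(1+|M|)\,\rho,
\]
because $|L|\le|M|+1$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Existence of the solution}

Under $\E_M$ we can write $Z=US^{1/2}$, where $U$ has $P$ independent $\N(0,M)$ columns. Since
$\E[UU^\top]=PM$, completing the square gives
\begin{equation}\label{eq:square}
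b(M)+PM=\E\big[(U+AS^{1/2})(U+AS^{1/2})^\top\big]\succeq0.
\end{equation}
For symmetric $M$, let $M_+$ be the nearest positive semidefinite matrix. This projection onto a
closed convex set is $1$-Lipschitz. By Lemma~\ref{lem:lip}, the extension
$M\mapsto b(M_+)+P(M_+-M)$ of $b$ to all symmetric matrices is locally Lipschitz and has linear
growth. The extended ODE therefore has a unique global solution. By Eq.~\eqref{eq:square}, it
satisfies
\[
\frac{d}{d\alpha}\big(e^{P\alpha}\Omega\big)=e^{P\alpha}\big(b(\Omega_+)+P\Omega_+\big)\succeq0.
\]
Thus $\Omega(\alpha)\succeq0$, and it is the unique solution of Eq.~\eqref{eq:ODE}.

\subsection{Convergence of SGD}

From now on, $C$ may also depend on $\alpha_F$ and $\Omega(0)$. Let $\E_t$ be the expectation
given $W^0,\dots,W^t$, and set, for $t+1\le\alpha_FD$,
\[
e_t=\Omega^t-\Omega(t/D),\qquad V_t=|e_t|^2+\frac1D,\qquad \Delta_t=D\,(e_{t+1}-e_t).
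\]
On $[0,\alpha_F]$, the solution $\Omega(\alpha)$ is bounded and Lipschitz. By Lemma~\ref{lem:lip},
so is its derivative $b(\Omega(\alpha))$. Equation~\eqref{eq:increment} therefore gives
\[
\Delta_t=\varphi(Z,\xi)-b\big(\Omega(t/D)\big)+\Xi+O(1/D),
\]
where the last term is deterministic. The matrix $X^\top X/D$ is an average of $D$ independent,
identically distributed matrices with mean $S$. Hence, by Eq.~\eqref{eq:Abound},
\[
\E_t|\Xi|^2\le C\,\E(1+|\xi|)^4\;\E|X^\top X/D-S|^2\le C/D.
\]
The sample is independent of the past, so $\E_t[\varphi]=b(\Omega^t)$ and
$\E_t|\varphi|^2\le C(1+|\Omega^t|)\le C(1+|e_t|)$. We now use Eq.~\eqref{eq:lip} with the bounded
matrix $M=\Omega(t/D)$ and the arbitrary matrix $N=\Omega^t$, and obtain
\[
|\E_t\Delta_t|\le C\big(|e_t|+D^{-1/2}\big)\le C\sqrt{V_t},\qquad
\E_t|\Delta_t|^2\le C(1+|e_t|)\le CD\,V_t.
\]
Expanding $|e_t+\Delta_t/D|^2$ yields the one-step inequality
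\begin{equation}\label{eq:onestep}
\E_tV_{t+1}=V_t+\frac2D\langle e_t,\E_t\Delta_t\rangle+\frac1{D^2}\E_t|\Delta_t|^2
\le\Big(1+\frac CD\Big)V_t.
\end{equation}
By iteration, $\E[V_t\mid W^0]\le e^{C\alpha_F}V_0$ for $t\le\alpha_FD$, which is
Eq.~\eqref{eq:rate}. Convergence in probability follows from Markov's inequality, applied
conditionally on $W^0$, and the continuity of $\Omega(\alpha)$. For the Gaussian initialization,
$\E V_0\le C/D$. This proves Result~\ref{res:ODEs}.\qed

% =============================================================================
\section{Time rescaling at $S=I$}\label{app:rescaling}
% =============================================================================

In this appendix we prove Result~\ref{res:rescaling}.

\paragraph{Grouping by input position.}
In the LCN and its teacher, the vectors that multiply $x_r$ are
\begin{equation}\label{eq:group}
\hat w^{(r)}_0,\ \hat w^{(r-1)}_1,\ \dots,\ \hat w^{(r-k_s+1)}_{k_s-1},\quad
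w_0,\ \dots,\ w_{k_t-1}.
\end{equation}
Call the corresponding rows of $W$, in this order, \emph{group $r$}. Let $\Omega_r$ be the
principal submatrix of $\Omega^{\rm LCN}$ on this group. Outside the constant teacher block, its
entries are $Q^{(r-l,\,r-l')}_{ll'}$ and $R^{(r-l)}_{lj}$. Setting $p=r-l$, we see that
Eq.~\eqref{eq:match} says precisely
\begin{equation}\label{eq:goal}
\Omega_r(P\alpha)=\Omega^{\rm CNN}(\alpha)\qquad\text{for all }r.
\end{equation}

Let $z_r\in\R^{k_s+k_t}$ be column $r$ of $Z$ for the CNN, and the part of that column in group
$r$ for the LCN. Denote its student entries by $\nu^{(l)}_r$ and its teacher entries by
$\mu^{(j)}_r$. For both students,
\[
\hat\lambda_p=\sum_l\nu^{(l)}_{p+l},\qquad \lambda_p=\sum_j\mu^{(j)}_{p+j}.
\]
The residual $\delta$ and the vectors
\[
a_r=\frac\eta{k_s}\,\delta\,
\big(g'(\hat\lambda_r),g'(\hat\lambda_{r-1}),\dots,g'(\hat\lambda_{r-k_s+1}),0,\dots,0\big)^\top
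\in\R^{k_s+k_t}
\]
are thus the same functions of $(z_0,\dots,z_{P-1},\xi)$ for the two students. By
Eq.~\eqref{eq:Gamma}, the matrix $A$ of the CNN has columns $a_0,\dots,a_{P-1}$. The matrix $A$ of
the LCN, restricted to group $r$, has $a_r$ in column $r$ and zeros elsewhere.

\paragraph{Comparison of the drifts.}
Since $S=I$, the columns of $Z$ are independent. So the $z_r$ are independent, with covariance
$\Omega^{\rm CNN}$ for the CNN and $\Omega_r$ for the LCN. Define
\[
\beta_r(M_0,\dots,M_{P-1})=\E\big[a_rz_r^\top+z_ra_r^\top+a_ra_r^\top\big],\qquad
z_s\sim\N(0,M_s)\text{ independent}.
\]
Equation~\eqref{eq:ODE}, restricted to group $r$ in the case of the LCN, becomes
\begin{equation}\label{eq:two}
\frac{d\Omega_r}{d\alpha}=\beta_r(\Omega_0,\dots,\Omega_{P-1}),\qquad
\frac{d\Omega^{\rm CNN}}{d\alpha}=\sum_r\beta_r(\Omega^{\rm CNN},\dots,\Omega^{\rm CNN}).
\end{equation}
The shift $(z_s)_s\mapsto(z_{s+1})_s$ leaves $\delta$ unchanged and sends $(a_r,z_r)$ to
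$(a_{r+1},z_{r+1})$. It preserves the law of the fields when all the $M_s$ coincide, so the $P$
terms of the sum are equal. It follows that $\Omega_r(\alpha)=\Omega^{\rm CNN}(\alpha/P)$ solves
the first system in Eq.~\eqref{eq:two}, with the given initial condition.

This solution is unique. Indeed, $\beta_r$ is locally Lipschitz by Lemma~\ref{lem:lip}, applied to
the single Gaussian column $(z_0,\dots,z_{P-1})$ with covariance $\diag(M_0,\dots,M_{P-1})$. This
proves Eq.~\eqref{eq:goal}.

\paragraph{Generalization error.}
By Eq.~\eqref{eq:goal}, the vector $(z_0,\dots,z_{P-1})$ has the same law for the LCN at time
$P\alpha$ as for the CNN at time $\alpha$. Hence so does $\delta-\sigma\xi$, which proves
Eq.~\eqref{eq:match-error}. For the last claim, note that $Q(0)=I/k_s$ and $R(0)=0$, for both
students, satisfy Eq.~\eqref{eq:match} at $\alpha=0$. Lemma~\ref{lem:lip} with
$\psi=(\delta-\sigma\xi)^2$ gives
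\[
\big|\varepsilon_g(\Omega^t)-\varepsilon_g(\Omega(t/D))\big|\le C\,|\Omega^t-\Omega(t/D)|.
\]
It remains to apply Result~\ref{res:ODEs} with horizon $\alpha_F$ for the CNN and $P\alpha_F$ for
the LCN.\qed

% =============================================================================
\section{The equations in components}\label{app:components}
% =============================================================================

The proofs above are complete without this appendix, which identifies Eq.~\eqref{eq:blocks} with
the explicit equations of \citet{MoriWeber2026}.

Write $d_p=\delta\,g'(\hat\lambda_p)$. Denote the entries of column $r$ of $Z$ by $\mu^{(j)}_r$
for the teacher, $\nu^{(l)}_r$ for the CNN, and $\nu^{(p,l)}_r$ for the LCN. Substituting
Eq.~\eqref{eq:Gamma} into Eq.~\eqref{eq:blocks} gives, for the CNN (left) and the LCN (right),
\begin{align*}
[F_R]_{lj}&=\sum_p\E\big[d_p\mu^{(j)}_{p+l}\big],&
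[F_R]^{(p)}_{lj}&=\E\big[d_p\mu^{(j)}_{p+l}\big],\\
[F_Q]_{ll'}&=\sum_p\E\big[d_p\nu^{(l')}_{p+l}+d_p\nu^{(l)}_{p+l'}\big],&
[F_Q]^{(p,q)}_{ll'}&=\E\big[d_p\nu^{(q,l')}_{p+l}+d_q\nu^{(p,l)}_{q+l'}\big],\\
[G_Q]_{ll'}&=\sum_{p,q}S_{p+l,q+l'}\,\E[d_pd_q],&
[G_Q]^{(p,q)}_{ll'}&=S_{p+l,q+l'}\,\E[d_pd_q].
\end{align*}
For a centered Gaussian vector $u$, the integrals of \citet{SaadSolla1995} are
\[
J_2=\E[g'(u_1)g'(u_2)],\quad
I_3=\E[g'(u_1)\,u_2\,g(u_3)],\quad
I_4=\E[g'(u_1)g'(u_2)g(u_3)g(u_4)].
\]
Expanding $\delta=\sum_r[g(\lambda_r)-g(\hat\lambda_r)]+\sigma\xi$, we get, for any field $z$,
\begin{align*}
\E[d_pz]&=\sum_r\big[I_3(\hat\lambda_p,z,\lambda_r)-I_3(\hat\lambda_p,z,\hat\lambda_r)\big],\\
\E[d_pd_q]&=\sum_{r,s}\big[I_4(\hat\lambda_p,\hat\lambda_q,\lambda_r,\lambda_s)
-2I_4(\hat\lambda_p,\hat\lambda_q,\lambda_r,\hat\lambda_s)
+I_4(\hat\lambda_p,\hat\lambda_q,\hat\lambda_r,\hat\lambda_s)\big]
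+\sigma^2J_2(\hat\lambda_p,\hat\lambda_q).
\end{align*}
These are the functions $F_R$, $F_Q$ and $G_Q$ in Appendices~A and~B of Mori and Weber, with all
covariances given by Eq.~\eqref{eq:law}.

For $g(u)=\erf(u/\sqrt2)$, the classical closed forms can be recovered as follows. Let
$v=u+\zeta$, with $\zeta$ an independent standard Gaussian vector. Let $K$ be the covariance of
$v$, and $K^{(m)}$ its conditional covariance given $v_1,\dots,v_m$. Given $u$, the $v_i$ are
independent, $v_i$ has mean $u_i$, $\sign v_i$ has mean $g(u_i)$, and the density of $v_i$ at zero
is $g'(u_i)/2$. The factors $g'(u_1)\cdots g'(u_m)$ therefore amount to conditioning on
$v_1=\dots=v_m=0$ and multiplying by $2^m$ times the density of $(v_1,\dots,v_m)$ at zero.
Standard Gaussians $h,h'$ with correlation $\chi$ satisfy $\E[h\sign h']=\sqrt{2/\pi}\,\chi$ and
Sheppard's formula $\E[\sign h\,\sign h']=\frac2\pi\arcsin\chi$. Hence
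\[
J_2=\frac{2}{\pi\sqrt{K_{11}K_{22}-K_{12}^2}},\qquad
I_3=\frac{2K^{(1)}_{23}}{\pi\sqrt{K_{11}K^{(1)}_{33}}},\qquad
I_4=\frac{2J_2}\pi\arcsin\frac{K^{(2)}_{34}}{\sqrt{K^{(2)}_{33}K^{(2)}_{44}}}.
\]

\end{document}
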